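# When Is Fixed-Time Newton Extremum Seeking Globally Stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton-based fixed-time extremum seeking controller of Poveda and Krstić learns the inverse Hessian of the cost with a Riccati filter. We ask how accurately this filter must be initialized for the average closed loop to converge from every initial input, and we show that no positive tolerance is small enough. On a quadratic cost, a sufficiently accurate initial matrix gives global convergence if and only if it commutes with the Hessian. Otherwise, for every gain and every filter time constant, some solutions escape to infinity in finite time, even if the gradient filter starts at zero or at the true gradient. The loop is therefore globally asymptotically stable exactly when the Hessian is a multiple of the identity. With two inputs, the proportion of distant initial conditions that escape tends to one as a noncommuting error tends to zero, and we bound the escape radius from both sides. The proofs combine Rüssmann's translated curve theorem with conservation of phase volume. Finally, we move the fixed-time gain into the Riccati filter. This keeps the original deadline and makes the average loop globally asymptotically stable for every cost with a minimizer and a positive definite Hessian.

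## I. Introduction

Extremum seeking controllers minimize a cost using only measurements of its value. Newton-based schemes [3] also estimate the inverse Hessian, so that their speed does not depend on the unknown curvature. Building on the flows of Garg and Panagou [4], Poveda and Krstić [1], [2] multiplied the Newton update by a gain that is large both near the minimizer and far from it. The resulting fixed-time Newton-based extremum seeking (FTNES) algorithm approximates a flow that reaches the minimizer before a deadline independent of the cost and of the initial input.

The convergence theorem for FTNES is local, however, and [1] attributes this to the multiple equilibria of the Riccati filter. This suggests that a good initial estimate of the inverse Hessian should remove the restriction. On a quadratic cost the case looks strong: the average Riccati filter is decoupled from the other states and converges exponentially from every positive definite matrix. We therefore ask:

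*How good must the initial estimate of the inverse Hessian be for the average FTNES loop to converge from every initial input?*

The answer turns out to be an algebraic condition rather than an error bound.

### A. Contributions

1. For quadratic costs and accurate initial estimates, we prove a dichotomy. An estimate that commutes with the Hessian gives global convergence. Any other estimate produces finite escape times and drives some solutions away from the minimizer (Theorem 1). This identifies all globally stable quadratic costs, and all estimates that work for every quadratic cost (Corollary 1).
2. For two inputs, we show that nearly all distant initial conditions escape. We also give bounds on the escape radius that match along every noncommuting direction of error (Theorem 2).
3. We give a controller with the same states and deadline whose average loop is globally asymptotically stable for every tuning. Its fixed-time guarantee is semi-global (Theorem 3).

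### B. Additional Contributions with Respect to Earlier Work

Nonlocal stability of Newton-based extremum seeking on scalar maps is studied in [5]. In [6], semi-global practical stability is derived from global stability of the underlying model-based loop. We determine exactly when FTNES has the latter property on a quadratic cost. The paper [6] also exhibits finite escape of a Riccati filter caused by the dither, above a threshold that grows with the dither frequency. The escape found here persists at infinite frequency, and the Riccati state stays bounded.

For homogeneous systems, it is known that parasitic dynamics of a different degree can reduce the available guarantees to local or practical ones [7]. The finite-time and fixed-time results of [8], [9] use fast subsystems that themselves converge in finite time. These sufficient conditions do not settle our question, because the stable and the escaping loops below have the same degrees and arbitrarily close coefficients.

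### C. Organization

Section II collects preliminaries. Section III proves the dichotomy. Section IV presents the modified controller and credits the ideas used in the proofs. Section V concludes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\mathbb P^n$ for the symmetric positive definite $n\times n$ matrices. A matrix is *scalar* if it is a multiple of $I$. In the plane, $e_1=(1,0)$ and $J$ is the counterclockwise rotation by $\pi/2$. We set $\mathbb T=\mathbb R/\mathbb Z$ and $r_+=\max\{r,0\}$. The positive constants $c,C$ may change from line to line.

### B. Dynamical Systems and Stability Notions

Our vector fields are continuous, solutions are maximal, and uniqueness is not assumed. An equilibrium is *globally asymptotically stable* (GAS) if it is Lyapunov stable and every solution is complete and converges to it. A solution *escapes before $T$* if its component $u$ becomes unbounded before time $T$.

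### C. Translated Curves

A number $\omega_0$ is *Diophantine* if there are $c,m>0$ with $|j\omega_0-i|\ge cj^{-m}$ for all integers $i$ and $j\ge1$. Such numbers are dense. We use the following theorem of Rüssmann [10]; see [11] for the analytic version. It does not require area preservation.

**Translated curve theorem.** *Let $\omega$ be real analytic near $\ell_0$, with $\omega(\ell_0)$ Diophantine and $\omega'(\ell_0)\ne0$. Fix $\theta>0$ and a complex neighborhood of $\mathbb T\times\{\ell_0\}$. If a real analytic map is sufficiently close on this neighborhood to $(\varphi,\ell)\mapsto(\varphi+\omega(\ell),\ell)$, then it sends the graph of some $\gamma:\mathbb T\to\mathbb R$ onto the graph of $\gamma+b$, where $b$ is a constant and $\|\gamma-\ell_0\|_{C^1}+|b|<\theta$.*

## III. Finite Escape of the FTNES Dynamics

### A. Qualitative Properties of the Cost Functions

**Assumption 1.** The cost is
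$$\phi(z)=\phi^*+\tfrac12(z-z^*)^\top H(z-z^*),\qquad H\in\mathbb P^n.\tag{1}$$

### B. Newton-Based Fixed-Time Dynamics

Fix exponents $\alpha_1\in(0,1)$ and $\alpha_2<0$. Put $p_i=1-\alpha_i$, so that $0<p_1<1<p_2$, and let $g(r)=r^{-\alpha_1}+r^{-\alpha_2}$. The FTNES algorithm is
$$\dot u=-k\,g(|\xi|)\Gamma\xi,\qquad \varepsilon\dot\xi=F_G-\xi,\qquad \varepsilon\dot\Gamma=\Gamma-\Gamma F_H\Gamma,\tag{2}$$
with $\dot u=0$ at $\xi=0$. Our $(\Gamma,\xi,\varepsilon)$ are the $(\xi_1,\xi_2,\varepsilon_2)$ of [1]. We drop the restriction of the filter states to a large ball, which [1] imposes for its analysis.

The input is $z=u+a\mu(t/\varepsilon_1)$, where $\mu$ is a periodic vector of sinusoids. The vector $F_G$ and the symmetric matrix $F_H$ are products of $\phi(z)$ with periodic demodulation signals. We assume the frequency conditions of [3] and use only the following consequence. For fixed $u$, the averages of $F_G$ and $F_H$ tend locally uniformly to $\nabla\phi(u)$ and $\nabla^2\phi(u)$ as $a\to0$, and they equal these derivatives when $\phi$ is quadratic.

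The *average loop*, on $\mathcal X=\mathbb R^n\times\mathbb R^n\times\mathbb P^n$, is therefore
$$\dot u=-k\,g(|\xi|)\Gamma\xi,\qquad \varepsilon\dot\xi=\nabla\phi(u)-\xi,\qquad \varepsilon\dot\Gamma=\Gamma-\Gamma H\Gamma.\tag{3}$$
With both filters at steady state, $v=\nabla\phi(u)$ obeys $\dot v=-kg(|v|)v$. It vanishes before the deadline
$$T_N^*=\frac1k\left(\frac{2^{\alpha_1/2}}{\alpha_1}-\frac{2^{\alpha_2/2}}{\alpha_2}\right)$$
of [1]. We describe an initial estimate $\Gamma(0)=\Gamma_0\in\mathbb P^n$ by
$$M_0=\Gamma_0^{-1}H^{-1},\qquad \delta=\|M_0-I\|,\qquad w=\tfrac12\|M_0-M_0^\top\|.\tag{4}$$
Thus $\delta$ is the relative error, $w\le\delta$, and $w=0$ exactly when $\Gamma_0H=H\Gamma_0$. We call $\Gamma_0$ *safe* if every solution of (3) with $\Gamma(0)=\Gamma_0$ is complete and converges to $(z^*,0,H^{-1})$.

### C. Main Results

**Theorem 1.** *There is $\delta_0>0$, depending only on $(\alpha_1,\alpha_2)$, such that the following holds for (3) under Assumption 1, for all $n$ and all $k,\varepsilon>0$.*

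1. *If $w=0$, then $\Gamma_0$ is safe. Moreover, $(u-z^*,\xi)$ stays arbitrarily small if it starts sufficiently small.*
2. *If $w>0$ and $\delta\le\delta_0$, there is $e\ne0$ with the following property. For each $T>0$ and all large $\lambda$, every solution from $(z^*+\lambda e,0,\Gamma_0)$ escapes before $T$. The same holds, possibly with another $e$, for $\xi(0)=\nabla\phi(u(0))$.*
3. *If $w>0$ and $\delta\le\delta_0$, there is $\nu>0$ such that some solutions with $\Gamma(0)=\Gamma_0$ and $(u(0),\xi(0))$ arbitrarily close to $(z^*,0)$ reach $|u-z^*|\ge\nu$.*

To quantify the escape, we measure initial conditions by
$$R(u,\xi)=\Big(|\nabla\phi(u)|^2+\frac{2k\varepsilon}{p_2+1}|\xi|^{p_2+1}\Big)^{1/2}.$$
For given $\Gamma_0$, let $R^*$ be the infimum of $R$ over the initial conditions of nonconvergent solutions.

**Theorem 2.** *Let Assumption 1 hold with $n=2$, and let $w>0$.*

1. *For each $\rho>0$ there is $\delta^*>0$, depending only on $\rho$ and the exponents, with the following property. If $\delta\le\delta^*$, then for all $k,\varepsilon,T>0$ and all large $R_0$, the set $\{R\le R_0\}$ has a compact subset of relative volume at least $1-\rho$ from which every solution escapes before $T$.*
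2. *There are $c,C>0$, depending only on the exponents, such that for $\delta\le\delta_0$ and $k\varepsilon\le1$,*
$$c\,w^{-(p_2+1)}\le k\varepsilon\,(R^*)^{p_2-1}\le C\,(\delta/w^2)^{p_2+1}.\tag{5}$$

*Proof of Theorems 1 and 2:* At very large and very small amplitudes, (3) is a fast, almost undamped oscillator. The skew part of $M_0$ feeds energy into the orbits that turn in one direction. The difficulty is to show that these orbits keep turning that way, since the symmetric part of $M_0-I$ can be arbitrarily larger than the skew part. Steps 1 and 2 derive the oscillator, Steps 3 and 4 trap its orbits, and Steps 5 and 6 identify initial conditions that enter the trap.

**Step 1: The energy balance.** Choose $p\in\{p_1,p_2\}$ and let $\bar p$ be the other exponent. Define
$$\sigma=\frac12-\frac1{p+1},\qquad d=1-\sigma,\qquad \beta=(k\varepsilon)^{\frac{p-\bar p}{p-1}}.$$
In both cases $(p-\bar p)/(p-1)>1$. Let primes denote derivatives in $\tau=t/\varepsilon$, and set
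$$(x,y)=(k\varepsilon)^{1/(p-1)}\big(\xi,\nabla\phi(u)\big).$$
Since $(\Gamma^{-1})'=H-\Gamma^{-1}$, system (3) becomes
$$x'=y-x,\qquad M(\tau)y'=-\nabla K(x),\tag{6}$$
where
$$M(\tau)=I+e^{-\tau}(M_0-I),\qquad K(x)=\frac{|x|^{p+1}}{p+1}+\beta\frac{|x|^{\bar p+1}}{\bar p+1}.$$
The matrix $M_0$ is similar to $H^{-1/2}\Gamma_0^{-1}H^{-1/2}$. It is thus diagonalizable with positive eigenvalues, and $M(\tau)^{-1}$ is bounded.

Let $W$ be the skew part of $M_0$, and let $\mathcal E=\frac12y^\top M(\tau)y+K(x)$. Differentiation gives
$$\mathcal E'=-x^\top\nabla K+e^{-\tau}\Big(y^\top WM(\tau)^{-1}\nabla K-\tfrac12y^\top(M_0-I)y\Big).\tag{7}$$

*Every bounded solution converges.* Indeed, (7) makes $x^\top\nabla K$ integrable. Barbalat's lemma gives $x\to0$ and then $x'\to0$, so $y\to0$.

If $w=0$, then $M(\tau)$ is uniformly positive definite and $\mathcal E'\le Ce^{-\tau}\mathcal E$, with $C$ locally bounded in $\Gamma_0$. Hence $\mathcal E\le e^C\mathcal E(0)$, which proves item 1 of Theorem 1.

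Now take $p=p_2$, $k\varepsilon\le1$ and $\delta\le1/2$. Put $F=1+\mathcal E$. Then $|y|\le CF^{1/2}$ and $|\nabla K|\le CF^{p/(p+1)}$, so
$$F'\le Ce^{-\tau}(1+wF^\sigma)F,$$
with $C$ depending only on the exponents. If $wF(0)^\sigma<e^{-2C\sigma}$, a continuity argument gives $F\le e^{2C}F(0)$ for all time. Define
$$E_I=\frac{|y|^2}2+\frac{|x|^{p+1}}{p+1}.$$
Since $F\le C(1+E_I)$, for small $\delta_0$ all solutions starting with $E_I\le cw^{-1/\sigma}$ converge. For $p=p_2$ we have $k\varepsilon R^{p-1}=(2E_I)^{\sigma(p+1)}$. This proves the lower bound in (5).

**Step 2: Reduction to a planar oscillator.** Suppose $w>0$. The eigenvectors of $M_0$ span $\mathbb R^n$, so two of them satisfy $f_1^\top Wf_2\ne0$. The restriction of $M_0$ to their plane is nonsymmetric and lies within $\delta$ of the identity.

A solution with $x(0),y(0)$ in this plane stays there while $(x,y)\ne0$. Indeed, its other eigen-coordinates solve homogeneous linear equations whose only singular coefficient is $O(|x|^{p_1-1})$. This coefficient is locally integrable, because $x'=y\ne0$ at the zeros of $x$. The solutions followed below never vanish.

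We may therefore assume $n=2$ and, after a reflection, $W=wJ$. From here on we use only that $0<w\le\delta$ and that $\delta$ is small.

Consider the *frozen system*
$$x'=y,\qquad y'=-|x|^{p-1}M_0^{-1}x.\tag{8}$$
It is divergence free. It is also homogeneous with respect to
$$D_s(x,y)=\big(s^{1/(p+1)}x,\ s^{1/2}y\big):$$
if $\zeta(\tau)$ is a solution, then so is $D_s\zeta(s^\sigma\tau)$. Define the energy, the angular momentum and the normalized angular momentum by
$$E=\tfrac12y^\top M_0y+\frac{|x|^{p+1}}{p+1},\qquad L=y^\top Jx,\qquad \ell=\frac{L}{E_I^{\,d}}.$$
Then $E\circ D_s=sE$ and $\ell\circ D_s=\ell$. Along (8),
$$E'=w|x|^{p-1}y^\top JM_0^{-1}x=w|x|^{p-1}\big(L+O(\delta|x||y|)\big).\tag{9}$$
The error term also carries the factor $w$, which is what allows $w$ to be much smaller than $\delta$.

**Step 3: A trapping disc.** Let
$$\Omega=\{q\in\mathbb R^2:q_2>0\},\qquad \Pi=\{D_s(e_1,q):s>0,\ q\in\Omega\}.$$
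We call $q$ the *shape* of a point of $\Pi$. On $\Pi$,
$$\ell=q_2\Big(\frac{|q|^2}2+\frac1{p+1}\Big)^{-d}.$$
This function tends to zero at $\partial\Omega$ and at infinity. Its only critical point is a nondegenerate maximum at $(0,1)$, with value $\ell_{\max}=d^{-d}>1/2$. Hence $\Omega_\eta=\{q\in\Omega:\ell\ge\eta\}$ is a closed topological disc for $0<\eta<\ell_{\max}$.

**Lemma 1.** *Let $\eta\in(0,1/8)$. There are $\delta_\eta,c>0$, depending only on $\eta$ and $p$, such that the following holds for $0<w\le\delta\le\delta_\eta$.*

*a) A solution of (8) starting on $\Pi$ with shape $q\in\Omega_{\eta/4}$ returns to $\Pi$ after one turn of $x$. It returns with a shape $P(q)$, and its energy is multiplied by a factor $G(q)\ge1+cw$.*

*b) Some closed disc $\mathcal D$ with $\Omega_{3\eta/4}\subset\mathcal D\subset\Omega_{\eta/4}$ contains the $cw$-neighborhood of $P(\mathcal D)$.*

*Proof:* First let $M_0=I$. Extend $q$ off $\Pi$ as the radial and tangential components of $y/|x|^{(p+1)/2}$. With the polar angle $\vartheta$ of $x$ as time,
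$$\frac{dq_1}{d\vartheta}=\frac{q_2^2-1-\frac{p+1}2q_1^2}{q_2},\qquad \frac{dq_2}{d\vartheta}=-\frac{p+3}2q_1.$$
The orbits are the level curves of $\ell$. Their period $\Theta(\ell)$ is analytic on $(0,\ell_{\max})$ and equals the angle swept between consecutive maxima of $|x|$.

Linearization at $(0,1)$ gives $\Theta\to2\pi/\sqrt{p+3}$ as $\ell\to\ell_{\max}$. As $\ell\to0$, motions with $E_I=1$ approach oscillations along a diameter. Consecutive maxima then become antipodal, so $\Theta\to\pi$ modulo $2\pi$. Since $p\ne1$, the function $\Theta$ is not constant.

Let $\varphi\in\mathbb T$ be the $\vartheta$-time elapsed since crossing $\{q_1=0,\ q_2>1\}$, divided by $\Theta$. In the analytic coordinates $(\varphi,\ell)$, the return map is
$$(\varphi,\ell)\mapsto\big(\varphi+2\pi/\Theta(\ell),\ \ell\big).$$
Choose $\ell_0\in(\eta/3,2\eta/3)$ at which $2\pi/\Theta$ is Diophantine and has nonzero derivative.

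Now let $M_0$ be close to $I$. The arcs from $\{e_1\}\times\Omega_{\eta/4}$ to the next crossing of $\Pi$ stay in a fixed compact set on which $L\ge c$. Their durations are bounded above and below. Thus (9) gives $1+cw\le G\le1+Cw$, which proves a).

These arcs avoid $x=0$ and cross $\Pi$ transversally. So $P$ is an embedding, jointly analytic in $q$ and $M_0$. By the translated curve theorem, $P$ sends a graph $\ell=\gamma(\varphi)$, $C^1$-close to $\ell=\ell_0$, onto a nearby graph $\ell=\gamma(\varphi)+b$. Let $\mathcal D\subset\Omega$ be the disc bounded by the first graph. Then $P(\mathcal D)$ is the disc bounded by the second.

It remains to show $b\ge cw$. Since (8) is divergence free, its return map on $\Pi$ preserves the flux $y_2\,dx_1\,dy_1\,dy_2$. In the coordinates $(E,q)$ this flux equals
$$\frac{E^{d}}{p+1}\,dE\,dm(q),\qquad dm(q)=\frac{q_2\,dq_1\,dq_2}{E(e_1,q)^{1+d}}.$$
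The set $\{q\in\mathcal D,\ E\le1/G(q)\}$ is mapped onto $\{q\in P(\mathcal D),\ E\le1\}$. Therefore
$$m(P(\mathcal D))=\int_{\mathcal D}G^{-1-d}\,dm\le(1-cw)\,m(\mathcal D).\tag{10}$$
This forces $b>0$. The annulus between the two graphs has measure at most $Cb$, while $m(\mathcal D)\ge c$. Hence $b\ge cw$. Since $\gamma'$ is uniformly bounded, b) follows. ∎

**Step 4: Return to the full loop.**

**Lemma 2.** *In the setting of Lemma 1 there are $c_1,C_1>0$, depending only on $\eta$, the exponents and an upper bound for $\beta$, with the following property. Let a solution of (6) lie on $\Pi$ at time $\tau_j$, with shape in $\mathcal D$ and $E=E_j$. Put $h_j=E_j^{-\sigma}$. If*
$$h_j+\delta\tau_j\le c_1w,$$
*then it returns to $\Pi$ at a time $\tau_{j+1}\le\tau_j+C_1h_j$, with shape in $\mathcal D$ and energy $E_{j+1}\ge(1+c_1w)E_j$.*

*Proof:* Apply $D_{1/E_j}$ and use the time $(\tau-\tau_j)/h_j$. System (6) becomes
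$$x'=y-h_jx,\qquad M(\tau)y'=-|x|^{p-1}x-\beta h_j^{2(p-\bar p)/(p-1)}|x|^{\bar p-1}x.$$
On bounded sets and bounded intervals of the new time, this differs from (8) by $O(h_j+\delta\tau_j)$. The field (8) is uniformly Lipschitz near the arcs of Lemma 1, normalized to start at $E=1$. By Gronwall's inequality and transversality, the return time, shape and energy differ from those of (8) by $O(h_j+\delta\tau_j)$. For small $c_1$, these errors are less than half of the margins $cw$ in Lemma 1. ∎

Take $p=p_2$, so that $\sigma>0$. Suppose that a solution is on $\Pi$, with shape in $\mathcal D$, and that
$$h_0\le c_2w^2/\delta,\qquad \tau_0\le c_2w/\delta.\tag{11}$$
As long as Lemma 2 applies,
$$h_j\le h_0(1+c_1w)^{-\sigma j},\qquad \tau_j\le\tau_0+Ch_0/w.$$
Thus $h_j+\delta\tau_j\le(2+C)c_2w$. If $c_2$ is small, the lemma applies for every $j$. The energies $E_j$ then tend to infinity while the times $\tau_j$ stay bounded. At the crossings $|y|^2\ge cE_j$, so *the solution escapes by the time $\tau_0+Ch_0/w$*. Choosing $\tau_0=0$ and $h_0=c_2w^2/\delta$ gives the upper bound in (5).

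Take instead $p=p_1$, so that $\sigma<0$. Start on $\Pi$ at $\tau_0=0$, with shape in $\mathcal D$ and arbitrarily small energy. Now $h_j$ grows by a factor of at least $(1+c_1w)^{|\sigma|}$ at each turn, so $\tau_j\le Ch_j/w$. Lemma 2 keeps applying until $h_j>c_2w^2/\delta$. This threshold does not depend on the initial energy, and again $|y|^2\ge cE_j$ at the crossings. This proves item 3 of Theorem 1.

**Step 5: Nearly all orbits enter the trap.** For the rest of the proof $p=p_2$, so the field (8) is $C^1$ on $\mathbb R^4$. Let $U_\eta$ be the set of nonzero states whose orbit under (8), followed forward or backward, meets $\{\ell>\eta\}$. This set is open and invariant under both the flow and the dilations.

**Lemma 3.** *For sufficiently small $\delta_\eta$, each $\zeta\in U_\eta$ has a neighborhood $\mathcal O$ with the following property. For large $s$, all solutions of (6) starting in $D_s\mathcal O$ at $\tau=0$ escape by a time $O(s^{-\sigma})$.*

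*Proof:* When $M_0=I$, the function $\ell$ is conserved. The set $\{E_I=1,\ \ell\ge\eta\}$ is compact. Hence, for small $\delta$, every orbit of (8) with $\ell\ge\eta$ reaches $\Pi$ with shape in $\Omega_{3\eta/4}$. By Lemma 1, its later crossings have shapes in the interior of $\mathcal D$ and energies tending to infinity. In particular, one such crossing lies on the forward orbit of $\zeta$.

Rescale (6) by $D_{1/s}$, as in Lemma 2. By Gronwall's inequality and transversality, solutions from $D_s\mathcal O$ reach $\Pi$ at a time $O(s^{-\sigma})$, with shape in $\mathcal D$ and energy comparable to $s$. For large $s$, condition (11) holds there. ∎

**Lemma 4.** *Let $\mathcal B=\{E_I\le1\}$. The volume of $\mathcal B\setminus U_\eta$ tends to zero as $(\eta,\delta)\to0$, uniformly over the matrices $M_0$ with $w>0$.*

*Proof:* The set $N=\mathbb R^4\setminus U_\eta$ is invariant, and the local flow $\Phi_\tau$ of (8) preserves volume. The function $(1-E)_+^2$ is $C^1$ and compactly supported. Thus $\int_N(1-E\circ\Phi_\tau)_+^2$ is constant for small $|\tau|$, and differentiation at zero gives
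$$\int_N(1-E)_+\,E'=0.$$
Insert (9) and divide by $w$. With $\chi=(1-E_I)_+|x|^{p-1}$, we obtain $\int_N\chi L=O(\delta)$.

On $N\cap\mathcal B$ we have $L\le\eta$, and therefore $|L|\le2\eta-L$. Hence
$$\int_N\chi|L|\le C(\eta+\delta),$$
where $C$ depends only on $p$. The function $\chi|L|$ does not depend on $M_0$ or $\eta$, and it is positive almost everywhere on $\mathcal B$. The claim follows. ∎

Choose $\eta$, and then $\delta^*\le\delta_\eta$, so that $U_\eta\cap\mathcal B$ contains a compact set of relative volume at least $1-\rho$. Cover this set by finitely many neighborhoods from Lemma 3. The sets $\{R\le R_0\}$ correspond to the sets $D_s\mathcal B$ under an affine change of variables. This proves item 1 of Theorem 2.

**Step 6: The natural initializations of the gradient filter.** The set $\mathcal B\cap\{\ell<-1/8\}$ has positive volume. By Lemma 4, we can fix $\eta<1/8$ so that $U_{2\eta}$ meets $\{\ell<-\eta\}$ for all small $\delta$. Some orbit segment of (8) then joins $\ell=2\eta$ to $\ell=-\eta$ and stays in $-\eta\le\ell\le2\eta$.

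Consider the section
$$\Sigma=\{x^\top y=0,\ |y|^2>|x|^{p+1}\}.$$
Up to dilation, its points are $(-rJe,e)$ with $|e|=1$ and $|r|<1$. On them
$$\ell=r\Big(\frac12+\frac{|r|^{p+1}}{p+1}\Big)^{-d},$$
which increases with $r$ from $-\ell_{\max}$ to $\ell_{\max}$. Modulo dilations, $\mathcal A=\Sigma\cap\{|\ell|<4\eta\}$ is therefore an annulus. Its middle circle $\ell=0$ consists of the states $(0,e)$.

When $M_0=I$, orbits with $|\ell|\le4\eta$ cross $\Sigma$ transversally at each minimum of $|x|$. By compactness, for small $\delta$ every state with $|\ell|\le4\eta$ has a next and a previous crossing, and $\ell$ changes by less than $\eta/2$ on the way. The corresponding maps $Q^\pm$ are continuous on $\mathcal A$.

Let $\mathcal V$ be the path component of $U_\eta\cap\mathcal A$ that contains the strip $\eta<\ell<4\eta$. Suppose that $\mathcal V$ misses the middle circle, so that $\ell>0$ on $\mathcal V$.

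Any point of $\mathcal V\cap\{\ell\le2\eta\}$ can be joined within this set to the circle $\ell=2\eta$. The image of such a path under $Q^\pm$ lies in $U_\eta\cap\mathcal A$ and ends in the strip. Consequently,
$$Q^\pm\big(\mathcal V\cap\{\ell\le2\eta\}\big)\subset\mathcal V.$$
Follow the orbit segment above from its end at $\ell=2\eta$. Its first crossing of $\Sigma$ lies in the strip, so by induction all its crossings lie in $\mathcal V$. But its last crossing has $\ell<0$, a contradiction. Hence $(0,e)\in U_\eta$ for some unit vector $e$.

The same argument applies to the section $\{x^\top y=0,\ |y|^2<|x|^{p+1}\}$. Up to dilation its points are $(e,rJe)$ with $|r|<1$, and $\ell=r\big(r^2/2+1/(p+1)\big)^{-d}$ is again increasing. This gives $(\tilde e,0)\in U_\eta$ for some unit vector $\tilde e$.

The initial conditions $D_s(0,e)$ have $\xi(0)=0$. The initial conditions $D_s(\tilde e,s^{-\sigma}\tilde e)$ have $x=y$, that is, $\xi(0)=\nabla\phi(u(0))$. In both families $u(0)$ runs along a ray from $z^*$. Lemma 3 now gives item 2 of Theorem 1. With $\eta$ fixed as in this step, all restrictions placed on $\delta_0$ depend only on the exponents. ∎

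The first consequence has no smallness hypothesis.

**Corollary 1.** *Let $k,\varepsilon>0$. The equilibrium of (3) is GAS on $\mathcal X$ if and only if $H$ is scalar. A matrix $\Gamma_0\in\mathbb P^n$ is safe for every cost (1) if and only if it is scalar.*

*Proof:* If either matrix is scalar, then $w=0$ and Step 1 applies. If $H$ is not scalar, take a symmetric $\Delta$ that does not commute with it, and set $\Gamma_0^{-1}=H+\theta\Delta$. For small $\theta\ne0$, Theorem 1 gives an escaping solution. If $\Gamma_0$ is not scalar, exchange the roles of $H$ and $\Gamma_0^{-1}$. ∎

The second shows that a fast dither does not help.

**Corollary 2.** *Take an initial condition from which every solution of (3) escapes before $T$. For all $a,B>0$ and all sufficiently small $\varepsilon_1$, every solution of (2) from this initial condition reaches $|u-z^*|>B$ by time $T$.*

*Proof:* There is $B'$ such that solutions of (3) from this point satisfy $|\xi|+\|\Gamma\|<B'$ as long as $|u-z^*|\le B$. Suppose the claim fails along a sequence $\varepsilon_1\to0$. Stop the corresponding solutions at time $T$ or when $|\xi|+\|\Gamma\|=B'$, whichever comes first.

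The stopped solutions are uniformly Lipschitz, so a subsequence converges uniformly. Averaging the periodic terms in the integral equation shows that the limit solves (3). It satisfies $|u-z^*|\le B$, so it never reaches the level $B'$. It is thus defined and bounded on $[0,T]$, a contradiction. ∎

### D. Discussion and Example

The Newton example of [1] uses $\alpha_2=-1$ and
$$H=\begin{bmatrix}4&1\\1&2\end{bmatrix}.$$
Suppose that a single entry is misjudged, so that $\Gamma_0^{-1}=H+\operatorname{diag}(\theta,0)$. Then $\delta=\sqrt5|\theta|/7$ and $w=|\theta|/14$. For every small $\theta\ne0$ there are finite escape times. For $k\varepsilon\le1$, (5) gives
$$\frac{c}{k\varepsilon|\theta|^3}\le R^*\le\frac{C}{k\varepsilon|\theta|^3}.$$
The uninformed choice $\Gamma_0=I$, in contrast, is safe. More generally, the bounds in (5) match along every family $\Gamma_0^{-1}=H+\theta\Delta$ with $\Delta H\ne H\Delta$, because $\delta/w$ is then constant.

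**Remark 1.** These results are consistent with Theorem 2 of [1], which is local and practical. As $\varepsilon\to0$, the radius $R^*$ grows, and the distance $\nu$ supplied by our proof shrinks. What we have shown is that no fixed $\varepsilon>0$ removes either effect. The superlinear term of the update causes the escape, and the sublinear term causes the departure from the minimizer.

## IV. A Globally Stable Fixed-Time Newton Loop

### A. Qualitative Properties of the Cost Function

**Assumption 2.** The cost $\phi$ is $C^2$, has a minimizer $z^*$, and satisfies $\nabla^2\phi(z)\in\mathbb P^n$ for all $z$.

By strict convexity, the sublevel sets of $\phi$ are compact, and the sets $\{|\nabla\phi|\le r\}$ shrink to $z^*$ as $r\to0$.

### B. Dynamics with a Filtered Gain

Fix a gradient tolerance $r>0$ and put $g_r(s)=g(\max\{s,r\})$. We replace (2) by
$$\dot u=-k\Gamma\xi,\qquad \varepsilon\dot\xi=F_G-\xi,\qquad \varepsilon\dot\Gamma=\Gamma-\frac{\Gamma F_H\Gamma}{g_r(|\xi|)}.\tag{12}$$
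Its average loop has $\nabla\phi(u)$ and $\nabla^2\phi(u)$ in place of $F_G$ and $F_H$. The Riccati state now tracks $g_r(|\xi|)\nabla^2\phi(u)^{-1}$. Wherever $|\nabla\phi|\ge r$, the reduced flow is therefore exactly that of FTNES.

### C. Main Result

**Theorem 3.** *Let Assumption 2 hold, and let $k,r>0$.*

1. *For every $\varepsilon>0$, the point $(z^*,0,g(r)\nabla^2\phi(z^*)^{-1})$ is GAS on $\mathcal X$ for the average loop of (12).*
2. *For each compact $\mathcal C\subset\mathcal X$ and all small $\varepsilon$, the average solutions from $\mathcal C$ satisfy $|\nabla\phi(u(t))|\le r$ for all $t\ge T_N^*$.*
3. *Given such an $\varepsilon$, for all small $a$ and then all small $\varepsilon_1$, the solutions of (12) from $\mathcal C$ are complete and satisfy $|\nabla\phi(z(t))|\le2r$ for all $t\ge T_N^*$.*

*Proof:* **Step 1.** In the average loop, $Z=\Gamma^{-1}$ satisfies
$$\varepsilon\dot Z=\frac{\nabla^2\phi(u)}{g_r(|\xi|)}-Z,$$
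so it stays positive definite. For $V=\phi(u)-\phi(z^*)+\frac{k\varepsilon}2\xi^\top\Gamma\xi$ we find
$$\dot V=-\frac k2\,\xi^\top\Gamma\xi-\frac{k}{2g_r(|\xi|)}\,\xi^\top\Gamma\nabla^2\phi(u)\Gamma\xi\le0.\tag{13}$$
Thus $u$ stays in a sublevel set of $\phi$. Each of $\xi$ and $Z$ is a convex combination of its initial value and its past inputs. Bounding $u$, then $\xi$, then $Z$ proves Lyapunov stability. It also confines solutions from $\mathcal C$ to a compact subset of $\mathcal X$, which can be chosen uniformly for $\varepsilon\le1$.

By (13) and Barbalat's lemma, $\xi\to0$ and $\dot\xi\to0$. Hence $u\to z^*$, and $Z$ converges to its equilibrium value. This proves item 1.

**Step 2.** The same bounds make $\dot u$ bounded uniformly in $\varepsilon\le1$. So $v=\nabla\phi(u)$ and $\nabla^2\phi(u)$ are uniformly equicontinuous in time. As $\varepsilon\to0$, the two linear filters successively give
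$$\xi-v\to0,\qquad Z-\frac{\nabla^2\phi(u)}{g_r(|v|)}\to0,$$
uniformly over $\mathcal C$ and over $t\ge t_0$, for any $t_0>0$. Hence $\dot v=-kg_r(|v|)v+o(1)$.

Fix $\theta\in(0,1)$. For small $\varepsilon$,
$$\frac{d}{dt}|v|\le-\theta k|v|g(|v|)\qquad\text{whenever } t\ge t_0 \text{ and } |v|\ge r.$$
It follows that $|v|\le r$ for all
$$t\ge t_0+\frac1{\theta k}\int_0^\infty\frac{ds}{s\,g(s)}.$$
Split the integral at $\sqrt2$ and keep one term of $g$ on each part. This shows that the integral is strictly less than $kT_N^*$. Taking $t_0$ small and $\theta$ close to one proves item 2.

**Step 3.** Choose a compact neighborhood $\mathcal N$ of the equilibrium from which average solutions always satisfy $|\nabla\phi(u)|\le r$. For continuous vector fields, asymptotic stability is uniform on compact subsets of the basin [12, Ch. 7]. So there is $T\ge T_N^*$ at which all average solutions from $\mathcal C\cup\mathcal N$ lie in a compact subset of the interior of $\mathcal N$.

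Apply the compactness argument of Corollary 2 on $[0,T]$. For small $a$ and then small $\varepsilon_1$, each solution of (12) from $\mathcal C\cup\mathcal N$, with any dither phase, is as close as we wish to some average solution from that set. It is therefore in $\mathcal N$ at time $T$. Repeating this on consecutive intervals of length $T$, and using $|z-u|=O(a)$, proves item 3. ∎

### D. Connections with Existing Results in the Literature

*1) Energy functions.* The energy in Step 1 of Section III is that of Hamiltonian descent [13]. The function $V$, which includes a filtered metric, resembles the Lyapunov functions used for continuous-time Adam [14]. With $g_r\equiv1$, identity (13) also covers the classical Newton loop of [3]. So the escape in Theorem 1 is due to the fixed-time gain and to where it is placed.

*2) Nonconservative oscillators.* The force in (8) is a curl force in the sense of [15]. Its linear counterpart $x''=-M_0^{-1}x$ is stable, since $M_0$ is diagonalizable with positive eigenvalues. The closest analogue of Theorem 1 that we know is the unbounded growth in nonlinear $\mathcal{PT}$-symmetric dimers with arbitrarily small gain [16], [17]. Translated curves have been used before to locate attracting regions of dissipative twist maps; see [18], which follows work of Chenciner. Lemma 4 is in the spirit of the volume balances behind entropy production [19].

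## V. Conclusions and Outlook

On quadratic costs, the average FTNES loop is globally stable only when the Hessian is scalar. Near the correct inverse Hessian, the safe initializations are exactly the commuting ones, and every other initialization produces finite escape times. Moving the fixed-time gain into the Riccati filter removes this instability and keeps the deadline.

Several questions remain. Our $\delta_0$ is not explicit, and we have not classified noncommuting estimates with large error. For $n\ge3$ we construct escapes in an invariant plane, but do not estimate the volume of the escaping set. We also do not know whether a scalar initialization protects the original algorithm on nonquadratic costs.
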